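# The price of oversmoothing in nonlinear statistical inverse problems with an unknown design measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization in a Sobolev scale for nonlinear inverse problems with randomly sampled noisy data, when the penalty is smoother than the true solution. In the usual settings such oversmoothing costs nothing. We show that this principle fails if the design measure is only bounded from below, and we determine the loss exactly. Let the forward operator smooth by $p$ derivatives in dimension $d\ge2$, and let the penalty have order $s$. Then a solution of smoothness $q<s$ is recovered, in the worst case, at the rate belonging to the smoothness $q-d(s-q)/(2p+2s-d)$, even with an oracle choice of the regularization parameter. For $q<ds/(2p+2s)$ the scheme can be inconsistent under every parameter choice. We also find the exact rate for the linear model problem in dimension one, where half a derivative of oversmoothing is free. A reweighting of the data restores the minimax rate in all dimensions.

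## 1. Introduction

Let $A:\mathcal H\to\mathcal H'$ be a nonlinear operator, where $\mathcal H'$ is a reproducing kernel Hilbert space of functions on $X$. We want to recover $f_\rho$ from the sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ given by
$$y_i=A(f_\rho)(x_i)+\varepsilon_i. \tag{1.1}$$
The inputs are drawn independently from an unknown design measure $\nu$. For an unbounded operator $L$ generating a Hilbert scale, the Tikhonov estimator is
$$f_{\mathbf z,\lambda}\in\operatorname*{argmin}_{f\in\mathcal D(L)}\Big\{\frac1m\sum_{i=1}^m\big(A(f)(x_i)-y_i\big)^2+\lambda\|Lf\|_{\mathcal H}^2\Big\}. \tag{1.2}$$
The penalty *oversmooths* if $f_\rho\notin\mathcal D(L)$.

Natterer [12] proved that oversmoothing does not affect the optimal order of convergence for linear problems. One may therefore fix a penalty of high order and tune only $\lambda$. Hofmann and Mathé [9] extended this principle to nonlinear operators, and Miller and Hohage [10] treated Banach space penalties and white noise. These results use two-sided estimates for the forward operator, whereas one side suffices without oversmoothing [8].

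Rastogi [14] analyzed (1.2) with an unknown design measure. His theorem assumes $f_\rho\in\mathcal D(L)$ and a two-sided link condition in $L^2(\nu)$. Later work also uses link or stability conditions in $L^2(\nu)$; see [15, 16] and the survey [1]. For kernel ridge regression, optimal rates with oversmoothing were obtained in [7, 18, 20, 21]. The conclusions of these papers for Sobolev classes concern essentially uniform designs.

For the basic example $A=(I-\Delta)^{-p/2}$, the lower half of the link condition says that $\nu$ dominates a multiple of Lebesgue measure. This guarantees enough data everywhere. The upper half says that $\nu$ has a bounded density. It only forbids having many data in one place, so one might expect it to be removable. We show that it is not.

- For $d\ge2$ we find the exact worst-case rate of (1.2) over designs bounded from below. It is polynomially slower than the minimax rate whenever the penalty oversmooths. The lower bound holds for **every** operator in our class and for **all $\lambda$ simultaneously** (Theorems 3.1 and 3.2).
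- We find the exact smoothness below which one fixed design and one fixed solution make every parameter choice inconsistent (Corollary 3.3).
- We find the exact, and different, rate for the linear model problem in dimension one (Theorem 3.4).
- We show that weights computed from the inputs remove the loss (Theorem 3.5).

The mechanism is geometric. On a nearly flat cluster of inputs, a narrow bump can agree with a steep linear function. A penalty of high order prefers the linear function and continues it far beyond the cluster. Related effects lie behind the angle condition for finite elements [2] and the mesh ratio in interpolation bounds for rough functions [11].

Section 2 states the assumptions, Section 3 contains the results, and Section 4 discusses them. The probabilistic estimates and the construction of the designs are in the Appendix.

## 2. Notation and assumptions

### 2.1. The Hilbert scale and the sampling norms

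Let $X=\mathbb R^d/\mathbb Z^d$ and $\Lambda=(I-\Delta)^{1/2}$. The Sobolev space $H^t$ has the norm $\|u\|_t=\|\Lambda^tu\|_{L^2(dx)}$. We take
$$\mathcal H=H^0,\qquad \mathcal H'=H^p\ \ (p>d/2),\qquad L=\Lambda^s\ \ (s\ge1).$$
Thus $\mathcal H'$ has a bounded reproducing kernel. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm. The empirical inner product is $\langle u,v\rangle_{\mathbf x}=m^{-1}\sum_iu(x_i)v(x_i)$, with seminorm $\|\cdot\|_{\mathbf x}$. Likewise $\langle\varepsilon,u\rangle_{\mathbf x}=m^{-1}\sum_i\varepsilon_iu(x_i)$.

Let $P_h$ project onto the Fourier modes on which $\Lambda\le1/h$. We use the interpolation inequality
$$b^t\|u\|_t\le\|u\|_0+b^{t'}\|u\|_{t'}\qquad(0\le t\le t',\ b>0). \tag{2.1}$$
We also use the scaled Sobolev embedding: for $t>d/2$ and a partition of $X$ into congruent cubes $Q$ of side comparable to $h\le1$,
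$$h^d\sum_Q\sup_Q|u|^2\le C\big(\|u\|_0^2+h^{2t}\|u\|_t^2\big). \tag{2.2}$$

### 2.2. The true solution, the noise, and the forward operator

**Assumption 1 (True solution).** $\|f_\rho\|_q\le R$ for some $0<q\le s$ and $R>0$.

**Assumption 2 (Noise).** The $\varepsilon_i$ are i.i.d., independent of the inputs, and centered. They have variance $\sigma^2>0$ and a finite fourth moment.

**Assumption 3 (Forward operator).** The map $A:H^0\to H^p$ is bijective, and for some $C_A\ge1$,
$$C_A^{-1}\|f-f'\|_0\le\|A(f)-A(f')\|_p\le C_A\|f-f'\|_0,$$
$$C_A^{-1}\|f\|_t\le\|A(f)\|_{t+p}\le C_A\|f\|_t\qquad(0\le t\le s).$$
Infinite values are allowed in the second line.

No differentiability is required. The linear model operator is $A=\Lambda^{-p}$. For it, (1.2) is kernel ridge regression in $H^{p+s}$.

A nonlinear example with $d\le3$, $p=2$, $s=1$ is the solution map $f\mapsto g$ of
$$-\Delta g+g+F(g)=f, \tag{2.3}$$
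where $F$ is nondecreasing and Lipschitz with $F(0)=0$. Monotonicity gives unique solvability and $\|g-g'\|_0\le\|f-f'\|_0$. Assumption 3 then follows from the equation and the bound $\|F(g)\|_1\le C\|g\|_1$.

Minimizers in (1.2) exist because $H^s$ embeds compactly in $H^0$. Our statements hold for all of them.

### 2.3. Design measures and effective smoothness

For $0\le\gamma\le d$, let $\mathcal P_\gamma$ be the set of probability measures with
$$\nu\ge\tfrac12\,dx,\qquad \nu(Q)\le2\ell^{\,d-\gamma}\quad\text{for all axis-parallel cubes $Q$ of side }\ell\le1.$$
The class $\mathcal P_0$ consists of the densities between $1/2$ and $2$. In general, $\mathcal P_\gamma$ permits concentration near sets of codimension $\gamma$. In $\mathcal P_d$ there is no upper restriction.

Put $r=p+q$ and $S=p+s$. The *effective smoothness* is
$$q_*=q-\frac{\gamma(s-q)}{2(p+s)-\gamma},\qquad\text{and we set}\qquad r_*=p+q_*=S\,\frac{2r-\gamma}{2S-\gamma}>0. \tag{2.4}$$

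The benchmark is the rate $m^{-q/(2r+d)}$. For Gaussian noise and $\nu=dx$, this is the minimax rate for estimating an element of an $H^r$-ball in the $H^p$-norm [3, 7]. By Assumption 3, no estimator of $f_\rho$ can do better.

Constants $c,C>0$ depend only on $d,p,q,s,\gamma,R,C_A$ and the noise law. *With high probability* means with probability tending to one as $m\to\infty$, uniformly over the pairs $(\nu,f_\rho)$ considered.

## 3. Convergence analysis

We write
$$g=A(f_\rho),\qquad \hat g=A(f_{\mathbf z,\lambda}),\qquad e=\hat g-g,\qquad \lambda=b^{2S},\qquad N(b)=(mb^d)^{-1/2}.$$
The reconstruction error $\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}$ is comparable to $\|e\|_p$. The noise enters through
$$\Theta_t(b)=\sup_{0\ne u\in H^t}\frac{\langle\varepsilon,u\rangle_{\mathbf x}}{(\|u\|_{\mathbf x}^2+b^{2t}\|u\|_t^2)^{1/2}},\qquad t\in\{p,S\},$$
which is nonincreasing in $b$.

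For $u\in H^S$, comparing $f_{\mathbf z,\lambda}$ with $A^{-1}(u)$ in (1.2) gives
$$\|e\|_{\mathbf x}^2+C_A^{-2}b^{2S}\|\hat g\|_S^2\le\|u-g\|_{\mathbf x}^2+C_A^2b^{2S}\|u\|_S^2+2\langle\varepsilon,\hat g-u\rangle_{\mathbf x}. \tag{3.1}$$
By the definition of $\Theta_S$ and Young's inequality,
$$\|\hat g-u\|_{\mathbf x}+b^S\|\hat g-u\|_S\le C\big(\|u-g\|_{\mathbf x}+b^S\|u\|_S+\Theta_S(b)\big). \tag{3.2}$$

The upper bound follows by the standard comparison with a smooth auxiliary element, as in [9].

**Theorem 3.1.** *Let Assumptions 1–3 hold, with $d\ge1$, $0\le\gamma\le d$ and $\nu\in\mathcal P_\gamma$. Let $b\to0$ and $mb^d/\log m\to\infty$. Then, with high probability,*
$$b^p\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}+\|A(f_{\mathbf z,\lambda})-A(f_\rho)\|_\nu\le C\big(b^{r_*}+N(b)\big).$$
*In particular, the choice $\lambda=m^{-2S/(2r_*+d)}$ gives*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}\le Cm^{-q_*/(2r_*+d)},\qquad \|A(f_{\mathbf z,\lambda})-A(f_\rho)\|_\nu\le Cm^{-r_*/(2r_*+d)}.$$

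*Proof.* Define $h\le b$ by $h^{2S-\gamma}=b^{2S}$. Then $h^{r-\gamma/2}=b^{r_*}$ and $h^{d-\gamma}\ge b^d$. Put
$$u=P_hg,\qquad R_h=\|g-u\|_r+h^{S-r}\|u\|_S\le2\|g\|_r.$$
Then $b^S\|u\|_S\le R_hb^{r_*}$. By (2.2) and the definition of $\mathcal P_\gamma$,
$$\|g-u\|_\nu\le CR_hb^{r_*},\qquad \|g-u\|_\infty\le CR_hh^{r-d/2}\le CR_hb^{r_*-d/2}.$$
Proposition A.1 and (3.2) now give, with high probability,
$$\|\hat g-u\|_\nu+b^S\|\hat g-u\|_S\le C\big(R_hb^{r_*}+N(b)\big). \tag{3.3}$$
Since $\nu\ge\frac12dx$, inequality (2.1) gives the same bound for $b^p\|\hat g-u\|_p$. Finally, $\|g-u\|_p\le R_hh^q\le R_hb^{q_*}$. ∎

If $\gamma=0$ or $q=s$, this is the minimax rate. Our main result shows that the loss in (2.4) really occurs.

**Theorem 3.2.** *Let $d\ge2$, $1\le\gamma\le d$ and $0<q<s$. Let the noise satisfy Assumption 2, and let $A$ be any operator satisfying Assumption 3. Each of the following bounds holds with high probability for some absolutely continuous $\nu\in\mathcal P_\gamma$ and some $f_\rho$ with $\|f_\rho\|_q\le R$.*

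*(i) If $q_*>0$, then*
$$\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}\ge c\,m^{-q_*/(2r_*+d)}.$$

*(ii) If $q_*<0$, then*
$$\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}\ge c.$$

*(iii) For every value of $q_*$, with $\lambda_m=(m^{-1}\log^2m)^{2S/d}$,*
$$\inf_{\lambda\ge\lambda_m}\|A(f_{\mathbf z,\lambda})-A(f_\rho)\|_\nu\ge c\,m^{-r_*/(2r_*+d)}.$$

*In (ii) the pair $(\nu,f_\rho)$ does not depend on $m$. In (i) and (iii) it may depend on $m$, and a single pair attains these bounds up to a factor $(\log m)^{-3}$.*

*Proof.* Put $b_j=2^{-j}$ and $N_j=N(b_j)$. Fix an admissible sequence $(w_j)$ as defined before Lemma A.2. That lemma provides a constant $\tau_0$, and for each $\tau>0$ a design $\nu$, a function $g$, an index $j_0$ and approximants $u_j$. Its bounds are expressed through
$$Y_j=w_j^{(3-\theta)/2}\,b_j^{r_*},\qquad 0<\theta<1.$$
We take $f_\rho=A^{-1}(g)$. Below we first fix a small $\tau_1>0$, and then take $\tau$ much smaller than $\tau_1$.

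Let $J$ be the largest index with $N_J\le\tau_1Y_J$. By (A.1) and $Y_j\le Cb_j^{r_*}$,
$$J\to\infty,\qquad Y_J\le CN_J/\tau_1,\qquad b_J\ge c\,m^{-1/(2r_*+d)}. \tag{3.4}$$
Let $T$ be a large power of two, fixed below. The following events hold with high probability.

- Proposition A.1(i) and (ii) hold at all dyadic scales between $\lambda_m^{1/(2S)}/(2T)$ and $Tb_J$. Indeed, the sum of their failure probabilities tends to zero.
- We have $\|g-u_j\|_{\mathbf x}\le2\tau Y_j$ for $j_0\le j\le J$. By Lemma A.2(a) and Proposition A.1(iii), the total failure probability is $O(N_J^2)$.
- We have $\langle\varepsilon,g-u_J\rangle_{\mathbf x}=o(N_J^2)$. Its standard deviation is at most $\sigma\tau Y_Jm^{-1/2}=O(b_J^{d/2}N_J^2)$.
- We have $m^{-1}\sum_iy_i^2\le C$.

We work on these events and distinguish three ranges of $b$.

*Step 1: $b_J\le b\le b_{j_0}$.* Choose $j_0\le j<J$ with $b_{j+1}\le b\le b_j$. Apply (3.2) with $u=u_j$, and then Proposition A.1. Since $Y_J\le CY_j$,
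$$\|e\|_\nu+b_j^S\|\hat g\|_S\le C(\tau Y_j+N_J)\le C(\tau+\tau_1)Y_j.$$
Here $C$ does not depend on $\tau$ or $\tau_1$. Fix $\tau_1$ so that the right side is at most $\tau_0Y_j$ whenever $\tau\le\tau_1$. Lemma A.2(b) gives
$$\|e\|_p\ge c\,b_j^{-p}Y_j,\qquad \|e\|_\nu\ge cY_j.$$

*Step 2: $b>b_{j_0}$.* Comparison with $f=0$ in (1.2) bounds $\|\hat g\|_S$ by a constant. By (A.1), there is a fixed $j\ge j_0$ with $b_j^S\|\hat g\|_S\le\tau_0Y_j/2$. Either $\|e\|_\nu>\tau_0Y_j/2$, or Lemma A.2(b) applies. In both cases $\|e\|_\nu\ge c$. Since $p>d/2$, also $\|e\|_p\ge c$.

*Step 3: $b\le b_J$.* We show that the estimator fits a definite amount of noise. Such comparisons of optimal values are familiar from constrained least squares [4].

Let $j\ge J$ be an index in the range of the first event, with $b\le b_j$, and put $\Theta=\Theta_S(b_j)$. Choose a maximizer $v$ in the definition of $\Theta$, normalized by
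$$\|v\|_{\mathbf x}^2+b_j^{2S}\|v\|_S^2=\langle\varepsilon,v\rangle_{\mathbf x}=\Theta^2.$$
Inserting $u=u_J+v/(2C_A^2)$ in (3.1) yields
$$\|e\|_{\mathbf x}^2+\frac{\Theta^2}{2C_A^2}\le C\tau^2Y_J^2+2\langle\varepsilon,\hat g-u_J\rangle_{\mathbf x}.$$
We have $\Theta\ge cN_j$ and $\tau Y_J\le C(\tau/\tau_1)N_j$. For small $\tau/\tau_1$ it follows that
$$\|e\|_{\mathbf x}^2+c_1N_j^2\le2\langle\varepsilon,\hat g-u_J\rangle_{\mathbf x}, \tag{3.5}$$
with $c_1>0$ independent of $\tau$.

Take $j=J$. By the third event and $\Theta_p(Tb_J)\le CT^{-d/2}N_J$,
$$
\begin{aligned}
\|e\|_{\mathbf x}^2+\tfrac12c_1N_J^2&\le2\Theta_p(Tb_J)\big(\|e\|_{\mathbf x}+(Tb_J)^p\|e\|_p\big)\\
&\le\|e\|_{\mathbf x}^2+CT^{-d}N_J^2+CT^{p-d/2}N_Jb_J^p\|e\|_p .
\end{aligned}
$$
For large $T$, this and (3.4) give $\|e\|_p\ge c\,b_J^{-p}Y_J$ for every $b\le b_J$.

For the prediction error, let $\lambda\ge\lambda_m$ and choose $j\ge J$ with $b_{j+1}\le b\le b_j$. By (3.2), $b_j^S\|\hat g-u_J\|_S\le CN_j$. Bound the right side of (3.5) by Proposition A.1 at the scale $b_j/T$. This gives
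$$c_1N_j^2\le CT^{d/2}N_j\big(\|\hat g-u_J\|_\nu+T^{-S}N_j\big).$$
For large $T$ we obtain $\|\hat g-u_J\|_\nu\ge c_2N_j$, with $c_2$ independent of $\tau$. If $\tau/\tau_1$ is small enough, then $\|e\|_\nu\ge c_2N_J-\tau Y_J\ge cY_J$.

*Step 4: choice of the sequence.* The three steps show that
$$\inf_{\lambda>0}\|e\|_p\ge c\min_{0\le j\le J}b_j^{-p}Y_j,\qquad \inf_{\lambda\ge\lambda_m}\|e\|_\nu\ge c\min_{0\le j\le J}Y_j. \tag{3.6}$$
Choose $j_m$ with $b_{j_m}\asymp m^{-1/(2r_*+d)}$. By (3.4), $J\le j_m+C$.

For $w_j=2^{-\epsilon j}+2^{-\epsilon|j-j_m|}$ we have $Y_j\ge2^{-2\epsilon|j-j_m|}b_j^{r_*}$. Then (3.6) gives (i) if $2\epsilon\le q_*$, and (iii) if $2\epsilon\le r_*$.

For $w_j=(1+j)^{-2}$ the construction does not depend on $m$, and $Y_j\ge(1+j)^{-3}b_j^{r_*}$. This gives (ii) and the last assertion. ∎

**Corollary 3.3.** *In the setting of Theorem 3.2, the following are equivalent.*

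*(a) Some parameter choice makes $f_{\mathbf z,\lambda}\to f_\rho$ in probability in $\mathcal H$, for all $\nu\in\mathcal P_\gamma$ and all $f_\rho\in H^q$.*

*(b) $q\ge\dfrac{\gamma s}{2(p+s)}$.*

*This remains true if $\lambda$ may depend on the sample, on $\nu$ and on $f_\rho$.*

*Proof.* Condition (b) means $q_*\ge0$. Its necessity is Theorem 3.2(ii). For sufficiency, take $b=1/\log m$ in the proof of Theorem 3.1. The error is at most $C(R_hb^{q_*}+b^{-p}N(b))$. For fixed $g$ we have $R_h\to0$ by dominated convergence, because $r<S$. ∎

For example, consider (2.3) in three dimensions with the $H^1$ penalty and $\gamma=3$. Then $q_*=2q-1$. For every $q<1/2$, there are a source in $H^q$ and a design density bounded below by $1/2$ for which no parameter choice is consistent.

The clusters used above need two directions. On the circle the answer changes.

**Theorem 3.4.** *Let $d=\gamma=1$, $A=\Lambda^{-p}$ and $p+s\in\mathbb N$, and let Assumptions 1 and 2 hold.*

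*(i) If $q>s-\frac12$, then Theorem 3.1 holds with $q_*=q$.*

*(ii) If $q<s-\frac12$, then the conclusions of Theorems 3.1 and 3.2 about $\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}$ hold with*
$$q_*=q-\frac{s-\frac12-q}{2(p+s)-2},\qquad r_*=p+q_*.$$
*The threshold in Corollary 3.3 becomes $(2s-1)/(4(p+s)-2)$.*

*Both parts concern the reconstruction error only.*

*Proof.* The lower bounds follow from the proof of Theorem 3.2, using the case $d=1$ of Lemma A.2.

For the upper bounds, work on the event of Proposition A.1(i) and (ii). Let $\mathcal RG$ be the minimizer of $\|u-G\|_{\mathbf x}^2+\lambda\|u\|_S^2$. By linearity, $\hat g=\mathcal Rg+\xi$, where $\xi$ is the estimator computed from the noise alone. Comparison with zero and (2.1) give
$$\|\xi\|_p\le Cb^{-p}N(b),\qquad \|\mathcal RG\|_p\le Cb^{-p}\|G\|_\infty.$$
Hence, for $h\le b$,
$$\|(I-\mathcal R)(g-P_hg)\|_p\le C\big(h^q+b^{-p}h^{r-1/2}\big)\|g\|_r. \tag{3.7}$$

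We estimate $(I-\mathcal R)P_hg$ by duality. For $\|\varphi\|_{-p}\le1$, let $w\in H^S$ solve
$$\langle w,v\rangle_{\mathbf x}+\lambda\langle w,v\rangle_S=\varphi(v)\qquad(v\in H^S).$$
Then $\varphi(u-\mathcal Ru)=\lambda\langle u,w\rangle_S$ for $u\in H^S$. Testing with $v=w$ gives $\|w\|_0+b^S\|w\|_S\le Cb^{-p}$. We claim that
$$b^S\|w-P_tw\|_S\le Cb^{-p}(t/b)^{1/2}\qquad(0<t\le b). \tag{3.8}$$

Put $\tilde w(x)=b^{p+1/2}w(bx)$ on the circle of length $1/b$. Then $\|\tilde w\|_{H^S}\le C$ and
$$(-1)^S\tilde w^{(2S)}+\tilde w\,\mu=F,\qquad \|F\|_{H^{1-S}}\le C,$$
where $\mu$ is a positive measure with finite support. The term $F$ collects the lower order terms of $(b^2-\partial^2)^S\tilde w$ and the rescaled $\varphi$; here we use $p\le S-1$.

Take a smooth partition of unity $(\chi_l)$ with uniformly bounded derivatives, subordinate to intervals $I_l$ of length comparable to one and with bounded overlap. The function $\chi_l\tilde w$ solves the same equation with a right side $F_l$. The commutator of $\partial^{2S}$ with $\chi_l$ has order $2S-1$, so $\sum_l\|F_l\|_{H^{1-S}}^2\le C$. By the Riesz theorem and one integration by parts,
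$$F_l(v)=\int\Phi_lv^{(S)}\quad\big(v\in H_0^S(I_l)\big),\qquad \|\Phi_l'\|_{L^2}\le C\|F_l\|_{H^{1-S}}.$$
Lemma A.3 bounds the supremum and the variation of $(\chi_l\tilde w)^{(S)}$ by $C\|F_l\|_{H^{1-S}}$. Summing over $l$ gives
$$\|\tilde w^{(S)}(\cdot+t)-\tilde w^{(S)}\|_{L^2}^2\le Ct\qquad(0<t\le1).$$
Averaging over the shift and using Parseval's identity proves (3.8).

A decomposition into dyadic frequency bands now yields
$$\|(I-\mathcal R)P_hg\|_p\le Cb^{S-1/2-p}\,\|g\|_r\sum_{t\in\{b,b/2,\dots\},\ t\ge h}t^{\,r-S+1/2}.$$
If $r>S-\frac12$, this is at most $Cb^q\|g\|_r$, and we let $h\to0$ in (3.7). If $r<S-\frac12$, choose $h$ with $h^{S-1}=b^{S-1/2}$. Both this bound and (3.7) are then at most $Cb^{q_*}\|g\|_r$.

When $q_*=0$, the operators $I-\mathcal R:H^r\to H^p$ are thus uniformly bounded. By (i) they tend to zero on smooth functions. Consistency follows by density. ∎

The case $p=s=1$ is numerical differentiation by a periodic version of the cubic smoothing spline. It is consistent for all $\nu\ge\frac12dx$ and all $f_\rho\in H^q$ exactly when $q\ge1/6$.

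Finally, we remove the loss with weights of the kind used in irregular sampling [6]. Partition $X$ into $n^d$ congruent cubes, where $n=\lfloor(m/\log^2m)^{1/d}\rfloor$. Let $m_i$ be the number of inputs in the cube containing $x_i$, and define
$$f^\omega_{\mathbf z,\lambda}\in\operatorname*{argmin}_{f\in H^s}\Big\{\sum_{i=1}^m\omega_i\big(A(f)(x_i)-y_i\big)^2+\lambda\|Lf\|_{\mathcal H}^2\Big\},\qquad \omega_i=\frac1{n^dm_i}.$$

**Theorem 3.5.** *Let Assumptions 1–3 hold, with $d\ge1$ and $\nu\ge\frac12dx$. For $\lambda=m^{-2S/(2r+d)}$, with high probability,*
$$\|f^\omega_{\mathbf z,\lambda}-f_\rho\|_{\mathcal H}\le C\,m^{-q/(2(p+q)+d)}.$$

*Proof.* By Chernoff's bound, with high probability every cube contains at least $m/(4n^d)$ inputs. Then $\omega_i\le4/m$, and $\mu=\sum_i\omega_i\delta_{x_i}$ gives mass $n^{-d}$ to every cube. Inequality (3.2) holds with $\|\cdot\|_\mu$ and the weighted version of $\Theta_S$. By Proposition A.1, the latter is at most $CN(b)$ with high probability.

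Since $nb\to\infty$, (2.2) gives $\|g-P_bg\|_\mu\le Cb^r$. Also $b^S\|P_bg\|_S\le Cb^r$.

Next, bound the oscillation of $v\in H^S$ on each cube by its gradient, and apply (2.2) to $\nabla v$ with $t=S-1>d/2$. Together with (2.1), this gives
$$\|v\|_0\le\|v\|_\mu+C\big(n^{-1}\|v\|_1+n^{-S}\|v\|_S\big)\le\|v\|_\mu+\frac{C}{nb}\big(\|v\|_0+b^S\|v\|_S\big).$$
Hence $b^p\|v\|_p\le C(\|v\|_\mu+b^S\|v\|_S)$ for large $m$. Taking $u=P_bg$ in (3.2), we bound the error by $C(b^q+b^{-p}N(b))$. This is the stated rate. ∎

## 4. Discussion

In the designs of Theorem 3.2, each input is drawn from the uniform distribution with probability at least $1/2$. The observations at these inputs alone would give the minimax rate. The remaining observations follow the same model, with the same noise, and yet including them can destroy consistency. Since the lower bounds hold for all $\lambda$ at once, no a posteriori parameter choice can prevent this. The weights of Theorem 3.5 do prevent it, and they require no knowledge of $\nu$, $q$ or $A$.

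Theorem 3.2(iii) does not contradict the optimality results for misspecified kernel ridge regression [7, 21]. Those results measure smoothness in spaces between $L^2(\nu)$ and $H^S$. For concentrated designs, these need not be Sobolev spaces.

We have not determined the exact exponent for $0<\gamma<1$, or in dimension one outside Theorem 3.4. Assumption 3 is global and of elliptic type, so severely ill-posed problems are not covered.

## Appendix A. Probabilistic estimates and auxiliary results

**Proposition A.1.** *Let $\nu\ge\frac12dx$ and $0<b\le1$. Statements (i) and (ii) hold with probability at least $1-Cb^d-Cb^{-C}e^{-mb^d/C}$.*

*(i) For all $u\in H^S$ and $b'\ge b$, we have $\|u\|_{\mathbf x}+b'^S\|u\|_S\asymp\|u\|_\nu+b'^S\|u\|_S$.*

*(ii) $\Theta_p(b)\le CN(b)$ and $\Theta_S(b)\asymp N(b)$.*

*(iii) If a fixed function satisfies $\|u\|_\nu\le Y$ and $\|u\|_\infty\le C'b^{-d/2}Y$, then $\mathbb P(\|u\|_{\mathbf x}>2Y)\le C'^2N(b)^2$.*

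*The upper bounds in (ii) also hold with input-dependent weights $0\le\omega_i\le4/m$ of total mass one.*

*Proof.* (i) It suffices to treat $b'=b$. If $h^{S-d/2}=b^S$, then $\|u-P_hu\|_\infty\le Cb^S\|u\|_S$. We may therefore restrict to the range of $P_h$, which has dimension $D\le Cb^{-C}$. Equip it with the squared norm $\|u\|_\nu^2+b^{2S}\|u\|_S^2$. The quadratic forms $u(x_i)^2+b^{2S}\|u\|_S^2$ are independent and have mean equal to the identity. By (2.2), their norms are at most $B=Cb^{-d}$. By the matrix Chernoff inequality [19, Theorem 1.1], the spectrum of their average lies in $[\frac12,\frac32]$ with probability at least $1-2De^{-m/(10B)}$.

(ii) Let $K_t$ be the reproducing kernel of $H^t$, and put
$$\mathbf K=\big(\sqrt{\omega_i\omega_l}\,K_t(x_i,x_l)\big)_{i,l},\qquad M=\mathbf K(\mathbf K+b^{2t})^{-1}.$$
In the unweighted case $\omega_i=1/m$. We have $\Theta_t(b)^2=\sum_{i,l}\sqrt{\omega_i\omega_l}\,M_{il}\varepsilon_i\varepsilon_l$.

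Split the Fourier series of $K_t$ at frequency $1/b$. This writes $\mathbf K$ as the sum of two positive semidefinite matrices, one of rank at most $Cb^{-d}$ and one of trace at most $Cb^{2t-d}$. By Weyl's inequalities, $\operatorname{tr}M\le Cb^{-d}$. Given the inputs, $m\Theta_t(b)^2$ has mean at most $4\sigma^2\operatorname{tr}M$ and variance at most $C\operatorname{tr}M^2\le Cb^{-d}$. Chebyshev's inequality gives the upper bounds.

In the unweighted case the mean equals $\sigma^2\operatorname{tr}M$. On the event (i), we have $\|u\|_{\mathbf x}\ge b^S\|u\|_S$ on the range of $P_{C_0b}$, for a large constant $C_0$. Hence $\operatorname{tr}M\ge cb^{-d}$ for $t=S$ and small $b$. Chebyshev's inequality gives the lower bound.

(iii) Apply Chebyshev's inequality, using $\operatorname{Var}(\|u\|_{\mathbf x}^2)\le\|u\|_\infty^2\|u\|_\nu^2/m$. ∎

The next lemma covers two cases:

- $d\ge2$, $1\le\gamma\le d$, and $\bar S=S$;
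- $d=\gamma=1$, $S\in\mathbb N$, and $\bar S=S-\frac12$.

Assume $r<\bar S$ and put $\theta=(2r-\gamma)/(2\bar S-\gamma)$. Then $0<\theta\bar S<r$. The number $\theta\bar S$ is the $r_*$ of Theorem 3.2 or Theorem 3.4(ii), respectively.

Fix a sufficiently small $\epsilon>0$ and a constant $W$. A positive sequence $(w_j)_{j\ge0}$ is *admissible* if
$$w_0\ge1,\qquad \sum_jw_j\le W,\qquad w_i\le W2^{\epsilon|i-j|}w_j\quad\text{for all }i,j.$$
The sequences in Step 4 above are admissible with $W$ depending only on $\epsilon$.

Put $b_j=2^{-j}$ and $Y_j=w_j^{(3-\theta)/2}b_j^{\theta\bar S}$. For some $\beta>0$,
$$
\begin{gathered}
Y_i\le C2^{-\beta(i-j)}Y_j\quad(i\ge j),\qquad (b_j/b_i)^{\bar S}\,Y_i\le C2^{-\beta(j-i)}Y_j\quad(i\le j),\\
b_j^r\le C2^{-\beta j}Y_j .
\end{gathered}\tag{A.1}
$$
All constants and thresholds below are uniform over admissible sequences.

**Lemma A.2.** *There is $\tau_0\in(0,1)$ with the following property. For every $\tau>0$ there are constants $j_0$ and $C_\tau$, an absolutely continuous $\nu\in\mathcal P_\gamma$, a function $g$ with $\|g\|_r\le R/C_A$, and functions $u_j\in H^S$, such that for all $j\ge j_0$:*

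*(a) $\|g-u_j\|_\nu+b_j^S\|u_j\|_S\le\tau Y_j$ and $\|g-u_j\|_\infty\le C_\tau b_j^{-d/2}Y_j$.*

*(b) Every $u\in H^S$ with $\|u-g\|_\nu+b_j^S\|u\|_S\le\tau_0Y_j$ satisfies*
$$\min\{\|u-g\|_0,\ b_j^p\|u-g\|_p\}\ge Y_j/C_\tau .$$

*Proof.* *Step 1: scales.* Put $a=\bar S-d/2$. Define widths $h_j$ and heights $\alpha_j$ by
$$w_jh_j^{2\bar S-\gamma}=b_j^{2\bar S},\qquad \alpha_j=w_jh_j^{r-d/2}.$$
Then $h_j/b_j\to0$ and
$$Y_j=\alpha_j\big(w_jh_j^{d-\gamma}\big)^{1/2}=\alpha_jb_j^{\bar S}h_j^{-a}. \tag{A.2}$$
For large $j$ and all $i\ge j$, we also have $\alpha_i\le C\alpha_j\le Cb_j^{-d/2}Y_j$.

Let $e_1$ be the first coordinate vector. The cubes $Q_j=3b_je_1+(-b_j,b_j)^d$ are disjoint for $j\ge3$. In $Q_j$ we use coordinates centered at its midpoint. We will construct a function $G_j$ and a measure $\mu_j$, both supported in $Q_j$, such that
$$\|G_j\|_r\le Cw_j,\qquad \mu_j(X)=w_jh_j^{d-\gamma},\qquad \mu_j(Q)\le w_j\ell^{\,d-\gamma}$$
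for all cubes $Q$ of side $\ell$. For a small constant $\kappa>0$, set
$$g=\kappa\sum_{j\ge j_0}G_j,\qquad \nu=\Big(1-\kappa\sum_{j\ge j_0}\mu_j(X)\Big)dx+\kappa\sum_{j\ge j_0}\mu_j .$$
Then $\|g\|_r\le R/C_A$ and $\nu\in\mathcal P_\gamma$.

The construction uses large parameters $n$, $K$ and $j_0$, chosen in this order depending on $\tau$. Constants without subscripts do not depend on them. All sums are restricted to indices at least $j_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$.

*Step 2: construction for $d\ge2$.* Here $a>1$, since $p>d/2$ and $s\ge1$. Write $x=(x',x_d)$. Fix an integer $n_0>S$ and a nonzero $\phi\in C_c^\infty((0,1)^{d-1})$ with $0\le\phi\le1$. Put $\delta_j=b_j(h_j/b_j)^a$, so that $\delta_j/h_j\to0$. Take $j_0$ so large that
$$(K+1)\delta_j\le h_j/2,\qquad (K+n_0+1)h_j\le b_j/2\qquad(j\ge j_0).$$
Let $\mu_j$ be the uniform measure of mass $w_jh_j^{d-\gamma}$ on the bent slab
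$$\Sigma_j=\big\{(x',\,t+K\delta_j\phi(x'/h_j)):\ x'\in[0,(n_0+1)h_j]^{d-1},\ 0\le t\le\delta_j\big\}.$$
Its $x'$-marginal is uniform. Since $1\le\gamma\le d$,
$$\mu_j(Q)\le w_jh_j^{d-\gamma}\min(1,\ell/h_j)^{d-1}\le w_j\ell^{\,d-\gamma}.$$

Define a narrow bump and a wide ramp by
$$G_j(x)=\alpha_j\,\phi(x'/h_j)\,\chi(x_d/h_j),\qquad V_j(x)=\frac{\alpha_jx_d}{K\delta_j}\prod_{l=1}^d\chi(x_l/b_j).$$
On $\Sigma_j$ they differ by at most $\alpha_j/K$. Scaling and (A.2) give $\|G_j\|_r\le Cw_j$ and
$$\|G_j\|_\nu+b_j^S\|G_j\|_S\le CY_j,\qquad \|G_j\|_0\le C(h_j/b_j)^SY_j,$$
$$b_j^{d/2}\|V_j\|_\infty+\|V_j\|_0+b_j^S\|V_j\|_S\le CY_j/K.$$
Consequently $\|G_j-V_j\|_\nu\le CY_j/K$. Set
$$u_j=\kappa\sum_{i<j-n}G_i+\kappa\sum_{|i-j|\le n}V_i .$$
By (A.1),
$$\|g-u_j\|_\nu+b_j^S\|u_j\|_S\le\big(C2^{-\beta n}+C_n/K\big)Y_j. \tag{A.3}$$
Choosing $n$ and then $K$ proves the first bound in (a). The second follows from the disjointness of the supports and the bounds on $\alpha_i$ and $\|V_i\|_\infty$.

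Now let $u$ satisfy the hypothesis of (b), and drop the index $j$. Let $\mathcal D_0(u)$ be the average, over $(x',t)\in[0,h]^{d-1}\times[0,\delta]$, of the finite difference
$$\sum_{i=0}^{n_0}(-1)^i\binom{n_0}{i}u\big((x',t)+ihe_1\big).$$
Define $\mathcal D(u)$ in the same way, but move the point with $i=0$ to $(x',t+K\delta\phi(x'/h))$. All points used by $\mathcal D$ lie in $\Sigma_j$. By (A.2) and the Cauchy–Schwarz inequality,
$$\mathcal D(g)=\kappa\alpha\int\phi,\qquad |\mathcal D(u-g)|\le C\frac\alpha Y\|u-g\|_\nu\le C\tau_0\alpha .$$
The Cauchy–Schwarz inequality in the Fourier series of $u$, with $n_0>a$, gives
$$|\mathcal D_0(u)|\le Ch^a\|u\|_S\le C\tau_0\alpha .$$
For small $\tau_0$, independent of $K$, it follows that $|\mathcal D(u)-\mathcal D_0(u)|\ge c\alpha$.

The two functionals differ only by a displacement of at most $K\delta$ in the direction $x_d$. Moreover, $\alpha/\delta=b^{-1-d/2}Y$. By the mean value theorem, there is a point $x^*\in[-b/2,b/2]^d$ with
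$$|\partial_d^ku(x^*)|\ge cK^{-k}b^{-k-d/2}Y, \tag{A.4}$$
where $k=1$.

*Step 3: construction for $d=1$.* Put $k=a=S-1\ge1$, and take $j_0$ so large that $2Kh_j\le b_j$ for $j\ge j_0$. Let $\mu_j$ be uniform of mass $w_j$ on $[0,Kh_j]$. For $2Kh_j\le t\le b_j$, define
$$V_{j,t}(x)=\alpha_j\Big(\frac{x}{Kh_j}\Big)^k\chi(x/t),\qquad G_j=V_{j,2Kh_j}.$$
These functions all agree on the support of $\mu_j$. Scaling gives $\|G_j\|_r\le Cw_j$, $\|G_j\|_\nu\le CY_j$ and
$$t^{1/2}\|V_{j,t}\|_\infty+\|V_{j,t}\|_0+t^S\|V_{j,t}\|_S\le CK^{-k}(t/b_j)^{\bar S}Y_j .$$
Set
$$u_j=\kappa\sum_{i\le j+n}V_{i,t_i},\qquad t_i=\max\{2Kh_i,\min(b_i,b_j)\}.$$
We always have $t_i\ge2^{-n}b_j$. In addition, either $V_{i,t_i}=G_i$ or $t_i\le b_j$. Therefore
$$b_j^{1/2}\|G_i-V_{i,t_i}\|_\infty+\|G_i-V_{i,t_i}\|_\nu+b_j^S\|V_{i,t_i}\|_S\le C_nK^{-k}(b_j/b_i)^{\bar S}Y_i .$$
The terms with $i>j+n$ are estimated as before. By (A.1), we obtain (A.3) and (a).

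Let $u$ satisfy the hypothesis of (b). Average the $k$th difference with step $Kh/(k+1)$ over base points in $[0,Kh/(k+1)]$. For $g$ the result is $\kappa\alpha\,k!/(k+1)^k$. For $u-g$ its modulus is at most $C\tau_0\alpha$. If $\tau_0$ is small, then $|u^{(k)}(x^*)|\ge c\alpha(Kh)^{-k}$ at some $x^*\in[0,Kh]$. By (A.2), this is (A.4).

*Step 4: from (A.4) to (b).* In both cases $k<S-d/2$. Let $\psi$ be smooth and supported in $[-\frac14,\frac14]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $g_b=b^{-d}\psi(\cdot/b)*g$. Then
$$\|g-g_b\|_0+b^S\|g_b\|_S\le Cb^r .$$
Only $G_j$ contributes to $g_b$ near $x^*$, so
$$|\partial_d^kg_b(x^*)|\le Cb^{-k-d/2}\|G_j\|_0\le Cb^{r-k-d/2}.$$
By (A.1), $b^r/Y$ is as small as we wish when $j_0$ is large. Thus $v=u-g_b$ satisfies (A.4) with half the constant, and $\|v\|_0+b^S\|v\|_S\le CY$.

Let $\Pi=P_{b/T}-P_{Tb}$ with $T>1$. The Cauchy–Schwarz inequality in Fourier series gives
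$$\|\partial_d^k(v-\Pi v)\|_\infty\le C\big(T^{-k-d/2}+T^{k+d/2-S}\big)b^{-k-d/2}Y,$$
$$\|\partial_d^k\Pi v\|_\infty\le C(T/b)^{k+d/2}\|\Pi v\|_0 .$$
Choosing $T$ large in terms of $K$, we obtain $\|\Pi v\|_0\ge c_KY$. After increasing $j_0$,
$$\|\Pi(u-g)\|_0\ge c_KY-Cb^r\ge c_KY/2.$$
Since $\Lambda\ge(Tb)^{-1}$ on the range of $\Pi$, this proves (b). ∎

**Lemma A.3.** *Let $S\ge2$ be an integer, $I$ a bounded interval, $\mu$ a positive measure with finite support, and $\Phi\in H^1(I)$. Suppose that $w\in H_0^S(I)$ satisfies*
$$\int_I w^{(S)}v^{(S)}+\int_I wv\,d\mu=\int_I\Phi\,v^{(S)}\qquad\big(v\in H_0^S(I)\big).$$
*Then the supremum norm and the total variation of $w^{(S)}$ are at most $C_S\|\Phi'\|_{L^1}$, with $C_S$ independent of $\mu$.*

*Proof.* We first recall an identity from determinantal sampling; see [5]. Let $B=\sum_i\zeta_i\otimes\zeta_i$ be a finite sum in a Hilbert space. For an index set $E$, let $\pi_E$ be the Gram determinant of $(\zeta_i)_{i\in E}$, normalized so that $\sum_E\pi_E=1$. Expansion in principal minors gives
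$$\langle z,(\mathrm{Id}+B)^{-1}z\rangle=\frac{\det(\mathrm{Id}+B+z\otimes z)}{\det(\mathrm{Id}+B)}-1=\sum_E\pi_E\operatorname{dist}\big(z,\operatorname{span}(\zeta_i)_{i\in E}\big)^2 .$$
Thus $(\mathrm{Id}+B)^{-1}$ is a convex combination of the projections onto the orthogonal complements of these spans.

The map $v\mapsto v^{(S)}$ identifies $H_0^S(I)$ with the orthogonal complement in $L^2(I)$ of the polynomials of degree less than $S$. Point evaluations of $v$ are inner products of $v^{(S)}$ with truncated powers of degree $S-1$. Hence
$$w^{(S)}=\sum_E\pi_E(\Phi-\Pi_E\Phi),$$
where $\Pi_E$ is the $L^2(I)$-projection onto the splines of degree $S-1$ with knots in $E\subset\operatorname{supp}\mu$. It suffices to bound each term.

Let $I_1,I_2,\dots$ be the consecutive knot intervals, and let $I_{il}$ be the convex hull of $I_i\cup I_l$. Building on Shadrin's proof of de Boor's conjecture [17], Passenbrunner and Shadrin [13] showed that the integral kernel of $\Pi_E$ is bounded in modulus by $C\vartheta^{|i-l|}/|I_{il}|$ on $I_i\times I_l$. The constants $C$ and $\vartheta<1$ depend only on $S$.

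Since $\Pi_E$ reproduces constants, for any $t_i\in I_i$ we have
$$\sup_{I_i}|\Pi_E\Phi-\Phi(t_i)|\le C\sum_l\vartheta^{|i-l|}\int_{I_{il}}|\Phi'| .$$
A given knot interval lies in at most $2(n+1)$ of the sets $I_{il}$ with $|i-l|=n$. The sum of these bounds over $i$ is therefore at most $C\|\Phi'\|_{L^1}$. Finally, $\Pi_E\Phi$ is continuous, and its variation on each $I_i$ is at most $S$ times its oscillation there. Both assertions follow. ∎
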